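\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}

\title{On bootstrap validity in the Mallows-Binomial model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mallows-Binomial model ties rankings to ratings through the order of its
quality parameters, which makes its likelihood discontinuous. Pearce and
Erosheva (2022b) argued that the nonparametric bootstrap is nevertheless
asymptotically valid for each coordinate of the maximum likelihood estimator.
This note gives a short, self-contained proof. One inequality shows that the
estimator is exactly a smooth function of a sample mean whenever the empirical
distribution is near the truth. No preliminary consistency theorem is needed,
and the argument gives validity jointly in all coordinates.
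\end{abstract}

\section{Introduction}

When judges both rank and rate a set of objects, the Mallows-Binomial model of
Pearce and Erosheva (2022a) describes the two kinds of data together. Ratings
are Binomial, and rankings follow a Mallows (1957) distribution centered at the
order of the Binomial probabilities. Uncertainty in the maximum likelihood
estimator (MLE) is assessed with the nonparametric bootstrap (Efron, 1979):
judges are resampled with replacement, the model is refitted, and quantiles of
the refitted estimates serve as confidence limits.

The likelihood can jump when two qualities cross, so this procedure requires
justification. The only one we know of is that of Pearce and Erosheva (2022b).
They solve the score equations with the order held fixed, and obtain a normal
limit for each coordinate using moment formulas of Fligner and Verducci (1986).
To place the MLE in the correct order, they invoke a separate consistency
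theorem (Pearce \& Erosheva, 2022a, Proposition 2 and Appendix B), which rests
on compactness and a uniform convergence result of Newey (1991). They then
infer bootstrap validity from the normal limits.

This last step needs an argument, since a normal limit under the true
distribution does not control the resamples. For a toy example, add to the mean
of $n$ normal observations the indicator that two of them coincide. The
estimator is almost surely unchanged, yet a resample contains a tie with
probability $1-n!/n^n$, and the bootstrap fails.

Here we replace the consistency theorem by an upper bound on the
log-likelihood, whose maximum is attained by the log-likelihood itself. This
identifies the global MLE in the sample and in the resample at once. The
ingredients are familiar. Pearce and Erosheva (2022a, Proposition 4) bound the
ranking and rating terms separately to guide a tree search. We single out the
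true ranking by the Kullback-Leibler inequality, as in Wald (1949); see Choirat
and Seri (2012) for finite parameter sets. For rankings alone, Tang (2019) and
Alimohammadi and Asgari (2025) study recovery of the center by combinatorial
arguments. Treating the bootstrap through a convergent sequence of sampling
distributions follows Bickel and Freedman (1981) and Beran (1984).

Section 2 sets up the model, Section 3 states and proves the result, and
Section 4 discusses its consequences and limits.

\section{Preliminaries}

\subsection{Notation}

Fix $J\geq2$ objects and a maximum rating $M\geq1$. Each of $I$ judges reports a
pair $(X,\Pi)$, where $X\in\{0,\dots,M\}^J$ and $\Pi$ is a ranking of the
objects. There are finitely many such pairs, so a distribution $Q$ of $(X,\Pi)$
is a finite probability vector and every expectation $E_Q$ is continuous in $Q$.

Kendall's distance $d(\pi,\rho)$ counts the pairs of objects on which the
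rankings $\pi$ and $\rho$ disagree. For $p\in[0,1]^J$, let $\pi_p$ rank the
objects by increasing $p_j$, with ties broken in any way. We write
$\eta=(p,\theta)$ for the parameter, $\eta_0=(p_0,\theta_0)$ for its true value,
and $\pi_0=\pi_{p_0}$.

\subsection{Mallows-Binomial}

The judges' reports are i.i.d.\ from the distribution $P_0$ under which
$X_1,\dots,X_J,\Pi$ are independent, $X_j\sim\text{Binomial}(M,p_{0j})$, and
\begin{equation}\label{eq:model}
P_0(\Pi=\pi)=\frac{e^{-\theta_0d(\pi,\pi_0)}}{\psi(\theta_0)},
\qquad
\psi(\theta)=\sum_\pi e^{-\theta d(\pi,\rho)}.
\end{equation}
Relabeling the objects shows that this sum is the same for every ranking $\rho$.

As in Pearce and Erosheva (2022b), the coordinates of $p_0$ are distinct. The
parameter space may be any $\Theta\subset[0,1]^J\times[0,\infty)$ with $\eta_0$
in its interior, which includes their products of intervals.

Put $\kappa=-(\log\psi)'$. Differentiating the finite sum in \eqref{eq:model}
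shows that $\kappa(\theta)$ and $-\kappa'(\theta)$ are the mean and variance of
$d(\Pi,\pi_0)$ under the Mallows distribution with center $\pi_0$ and scale
$\theta$. The distance is not constant, so $\kappa'<0$. Hence $\kappa$ has a
continuously differentiable inverse on the open interval $\kappa((0,\infty))$.
Set $\sigma^2=-\kappa'(\theta_0)$ and
\begin{equation}
Y=\Big(\frac{X_1}{M},\dots,\frac{X_J}{M},\,d(\Pi,\pi_0)\Big),
\qquad
g(y)=\big(y_1,\dots,y_J,\,\kappa^{-1}(y_{J+1})\big).
\end{equation}
Then $g(E_{P_0}Y)=\eta_0$. With $v_j=p_{0j}(1-p_{0j})/M$, the covariance of $Y$
under $P_0$ and the Jacobian of $g$ at $E_{P_0}Y$ are
\begin{equation}
V=\diag(v_1,\dots,v_J,\sigma^2),
\qquad
G=\diag(1,\dots,1,-\sigma^{-2}).
\end{equation}

If a sample has empirical distribution $Q$ and $y=E_QY$, its average
log-likelihood is, up to an additive constant,
\begin{equation}\label{eq:f}
f_Q(\eta)=-\theta\,E_Qd(\Pi,\pi_p)-\log\psi(\theta)
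+M\sum_{j=1}^J\big[y_j\log p_j+(1-y_j)\log(1-p_j)\big],
\end{equation}
where $\log0=-\infty$ and $0\log0=0$. The MLE is a maximizer of $f_Q$ over
$\Theta$. Any convention may be used when there is none or more than one.

\section{Asymptotic Bootstrap Validity}

Let $\hat\eta$ be the MLE from the sample and $\hat\eta^*$ the MLE from a
bootstrap resample of $I$ judges. Let $P^*$ denote probability given the data,
and let $q_k(u)$ be the $u$-quantile of $\hat\eta_k^*$ under $P^*$.

\medskip
\noindent\textbf{Theorem.} {\itshape
Let $\Sigma=GVG^T=\diag(v_1,\dots,v_J,\sigma^{-2})$. As $I\to\infty$:
\begin{enumerate}
\item[(a)] $\sqrt I(\hat\eta-\eta_0)\overset{d}{\to}N(0,\Sigma)$.
\item[(b)] Almost surely,
$\sqrt I(\hat\eta^*-\hat\eta)\overset{d}{\to}N(0,\Sigma)$ under $P^*$, and
\begin{equation}\label{eq:valid}
\sup_{t\in\mathbb R^{J+1}}
\Big|P^*\big(\sqrt I(\hat\eta^*-\hat\eta)\leq t\big)
-P\big(\sqrt I(\hat\eta-\eta_0)\leq t\big)\Big|\to0.
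\end{equation}
\item[(c)] For $0<\alpha<1$ and $K\subset\{1,\dots,J+1\}$,
\begin{equation}
P\big(q_k(\alpha/2)\leq\eta_{0k}\leq q_k(1-\alpha/2)
\text{ for all }k\in K\big)\to(1-\alpha)^{|K|}.
\end{equation}
\end{enumerate}}

The one-coordinate versions of these statements are the result of Pearce and
Erosheva (2022b). We first find the MLE exactly and then take limits.

\subsection{Exact Form of $(\hat p,\hat\theta)$}\label{sec:exact}

We claim that $P_0$ has a neighborhood $U$ such that
\begin{equation}\label{eq:exact}
\text{for every $Q\in U$, the unique maximizer of $f_Q$ over $\Theta$ is
$g(E_QY)$.}
\end{equation}

For a ranking $\rho\neq\pi_0$, let $\Delta=d(\Pi,\rho)-d(\Pi,\pi_0)$. This is
nonzero when $\Pi=\pi_0$, and $e^{-t}>1-t$ for $t\neq0$. Since $\psi$ does not
depend on the center,
\begin{equation}
1=E_{P_0}e^{-\theta_0\Delta}>1-\theta_0E_{P_0}\Delta,
\end{equation}
so $E_{P_0}\Delta>0$. There are finitely many $\rho$, and the coordinates of
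$p_0$ are distinct. By continuity we may therefore choose $U$ so that, for
$Q\in U$ and $y=E_QY$,
\begin{enumerate}
\item[(i)] $E_Qd(\Pi,\rho)\geq E_Qd(\Pi,\pi_0)$ for every ranking $\rho$;
\item[(ii)] $g(y)$ is defined, lies in the interior of $\Theta$, and has its
first $J$ coordinates in the strict order $\pi_0$.
\end{enumerate}

Let $h_Q$ be the function \eqref{eq:f} with $\pi_p$ replaced by $\pi_0$. It is a
sum of $J+1$ functions of one variable, with derivatives
\begin{equation}
\frac{M(y_j-p_j)}{p_j(1-p_j)}\quad(j=1,\dots,J),
\qquad
\kappa(\theta)-y_{J+1}.
\end{equation}
Each derivative is positive to the left of the corresponding coordinate of
$g(y)$ and negative to the right. Thus, for every $\eta\in\Theta$ other than
$g(y)$,
\begin{equation}\label{eq:chain}
f_Q(\eta)\leq h_Q(\eta)<h_Q(g(y))=f_Q(g(y)),
\end{equation}
where the first step uses (i) and $\theta\geq0$, and the last uses (ii). This
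proves \eqref{eq:exact}.

\subsection{Asymptotic Normality of the MLE and Its Bootstrap Version}

Let $Q_I\to P_0$ be any nonrandom sequence of distributions, and put
$\mu_I=E_{Q_I}Y$. Draw $I$ independent observations from $Q_I$, with MLE
$\tilde\eta$ and sample mean $\bar Y$ of $Y$.

We use the following case of the Lindeberg-Feller theorem (van der Vaart, 1998,
Proposition 2.27). If row $I$ of a uniformly bounded array consists of $I$
i.i.d.\ vectors whose covariance tends to $V$, then $\sqrt I$ times the centered
row mean tends in law to $N(0,V)$. Here this gives
$\sqrt I(\bar Y-\mu_I)\overset{d}{\to}N(0,V)$.

Each entry of the empirical distribution is unbiased for the same entry of $Q_I$
and has variance at most $1/I$. So the empirical distribution lies in $U$ with
probability tending to one. On that event, for large $I$, \eqref{eq:exact} and
the mean value theorem in the last coordinate give
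$\tilde\eta-g(\mu_I)=G_I(\bar Y-\mu_I)$, where $G_I$ is the Jacobian of $g$ at a
point between $\bar Y$ and $\mu_I$. As $G_I\to G$ in probability, Slutsky's
lemma yields
\begin{equation}\label{eq:limit}
\sqrt I\big(\tilde\eta-g(\mu_I)\big)\overset{d}{\to}N(0,\Sigma).
\end{equation}

Taking $Q_I=P_0$ proves (a). For (b), fix a data sequence whose empirical
distributions converge to $P_0$. By the strong law, almost every sequence
qualifies. Take these distributions as $Q_I$. Then $\tilde\eta$ has the law of
$\hat\eta^*$ under $P^*$, and $g(\mu_I)=\hat\eta$ for large $I$ by
\eqref{eq:exact}. Hence \eqref{eq:limit} is the limit claimed in (b). Weak
convergence to a continuous distribution function is uniform (van der Vaart,
1998, Lemma 2.11), so \eqref{eq:valid} follows.

\subsection{Coverage of Percentile Intervals}

Let $s_k=\sqrt{\Sigma_{kk}}>0$ and let $z_u$ be the standard normal
$u$-quantile. The normal distribution function is continuous and strictly
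increasing, so (b) gives $\sqrt I(q_k(u)-\hat\eta_k)\to s_kz_u$ almost surely
for $0<u<1$. The $k$th interval covers $\eta_{0k}$ exactly when
\begin{equation}
\sqrt I\big(q_k(\alpha/2)-\hat\eta_k\big)
\leq\sqrt I(\eta_{0k}-\hat\eta_k)
\leq\sqrt I\big(q_k(1-\alpha/2)-\hat\eta_k\big).
\end{equation}
By (a), the middle terms converge jointly to independent $N(0,s_k^2)$ variables.
Slutsky's lemma gives (c) and completes the proof.

Part (c) also holds when the quantiles are computed from $B$ independent
resamples, with $B\to\infty$ as $I\to\infty$. At each point, the simulated
distribution function is conditionally unbiased with variance at most $1/B$. The
quantile limits above therefore hold in probability, which suffices.

\section{Conclusion}

The discontinuity of the likelihood is handled entirely by the comparison
\eqref{eq:chain}. The proof uses no consistency theorem, uniform law of large
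numbers or compactness assumption, and no explicit formula for $\psi$ or the
Mallows moments. It also answers the question of joint validity raised by Pearce
and Erosheva (2022b). The coordinates of the MLE are asymptotically independent,
so percentile intervals of level $(1-\alpha)^{1/(J+1)}$ have joint coverage
tending to $1-\alpha$.

There is a computational consequence as well. For $Q\in U$, the order of the
mean ratings is $\pi_0$, so the MLE is found by sorting and solving one monotone
equation. With few judges or nearly tied qualities, however, the empirical
distribution may often fall outside $U$. Like the original result, ours concerns
fixed $J$ and distinct qualities, and it gives no finite-sample guarantee.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{0pt}}
\item Alimohammadi, Y., \& Asgari, K. (2025). Mallows model with learned
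distance metrics: Sampling and maximum likelihood estimation. arXiv:2507.08108.
\item Beran, R. (1984). Bootstrap methods in statistics. \emph{Jahresbericht der
Deutschen Mathematiker-Vereinigung, 86}, 14--30.
\item Bickel, P. J., \& Freedman, D. A. (1981). Some asymptotic theory for the
bootstrap. \emph{The Annals of Statistics, 9}(6), 1196--1217.
\item Choirat, C., \& Seri, R. (2012). Estimation in discrete parameter models.
\emph{Statistical Science, 27}(2), 278--293.
\item Efron, B. (1979). Bootstrap methods: Another look at the jackknife.
\emph{The Annals of Statistics, 7}(1), 1--26.
\item Fligner, M. A., \& Verducci, J. S. (1986). Distance based ranking models.
\emph{Journal of the Royal Statistical Society, Series B, 48}(3), 359--369.
\item Mallows, C. L. (1957). Non-null ranking models. I. \emph{Biometrika, 44},
114--130.
\item Newey, W. K. (1991). Uniform convergence in probability and stochastic
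equicontinuity. \emph{Econometrica, 59}(4), 1161--1167.
\item Pearce, M., \& Erosheva, E. A. (2022a). A unified statistical learning
model for rankings and scores with application to grant panel review.
\emph{Journal of Machine Learning Research, 23}. arXiv:2201.02539.
\item Pearce, M., \& Erosheva, E. A. (2022b). On the validity of bootstrap
uncertainty estimates in the Mallows-Binomial model. arXiv:2206.12365.
\item Tang, W. (2019). Mallows ranking models: Maximum likelihood estimate and
regeneration. \emph{Proceedings of the 36th International Conference on Machine
Learning}, PMLR 97.
\item van der Vaart, A. W. (1998). \emph{Asymptotic statistics}. Cambridge
University Press.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood
estimate. \emph{The Annals of Mathematical Statistics, 20}(4), 595--601.
\end{list}

\end{document}
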